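# Surjectivity, Oscillation and the Maximum Principle for Rank-One Partial Differential Inequalities with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

*We characterize the surjectivity hypothesis of the maximum principle, with compactly supported variations, for systems of partial differential inequalities with real constant coefficients whose symbol has rank one. No ellipticity is assumed. The proof gives a Sturm oscillation theorem for all real constant-coefficient equations in one unknown. It rests on showing that every Lipschitz semialgebraic function is a difference of Lipschitz convex functions.*

## Introduction

Let a distributed system with feedback be given by

$$Lx(t)\in F(t,x(t)),\qquad t\in\Omega\subset\mathbb R^d. \tag{0.1}$$

Here $L=P(D)$, where $P$ is an $m\times n$ matrix of real polynomials and $D=(\partial_1,\dots,\partial_d)$. The set $F(t,x)$ is defined by bounds $u_i\ge h_i(t,x)$. A row of $L$ of order zero represents a state constraint.

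For $\dot x\in F(x)$, Frankowska [11] derived an adjoint inclusion in normal form from a surjectivity hypothesis on the linearized system. Her proof goes through an abstract inclusion $Lw\in G(w)$, with $L$ a linear operator and $G$ a closed convex process. This raises the question of which operators satisfy such a hypothesis. Suppose that the graph of $G$ is a solid polyhedral cone and that variations have compact support, so that they preserve all boundary data. After $G$ is absorbed into $L$, the hypothesis takes the form

**(H)** For every $e\in C_c(\mathbb R^d;\mathbb R^m)$ there is $w\in C_c^\infty(\mathbb R^d;\mathbb R^n)$ with $Lw\ge e$.

Inequalities between vectors are componentwise.

For $d=1$ this is a controllability property. Spectral tests for such properties go back to [6], [1] and [15]; see [10] for discrete time and [3] for recent work on linearization. The analogous positivity problem for difference operators on $\mathbb Z^d$ was solved by Handelman [13] and by Einsiedler, Mouat and Tuncel [9]. For partial differential operators, the dual question about positive solutions has been studied under conditions on the principal part [17] or on the growth of solutions [2]. We know of no earlier criterion for general operators, even for one inequality in one unknown.

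Testing with real exponentials is not enough. The symbol of $\partial_1^2\partial_2^2+1$ is at least $1$ on $\mathbb R^2$, yet (H) fails for this operator. What matters is the number

$$\delta=\inf\{|\operatorname{Im}s|:\ s\in\mathbb C^d,\ \text{some row of }P(s)\text{ vanishes}\}. \tag{0.2}$$

Assume that $P$ has rank one over the field of rational functions. This covers any number of inequalities in one unknown, and one inequality in any number of unknowns. We prove that

$$\text{(H)}\iff \delta>0\ \text{ and }\ P(0)v>0\text{ for some }v\in\mathbb R^n. \tag{0.3}$$

For one unknown, under a sign condition on the feedback, this gives a normal maximum principle away from the boundary of $\Omega$.

The estimates depend on the coefficients only through $\delta$, and this has a consequence of independent interest. If $\delta>0$, every continuous real solution of a scalar equation $p(D)u=0$ has a zero in every ball of radius greater than $C/\delta$ in its domain. The constant $C$ depends only on the dimension and the order. Up to this constant, no solution oscillates more slowly than the plane waves.

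The main difficulty is to write $\log|p|$ as a difference of Lipschitz convex functions. We deduce this from the corresponding statement for all Lipschitz semialgebraic functions. Such functions were known to be semismooth [5]; we know of no earlier proof of the stronger property.

Section 1 collects definitions and tools. Section 2 states the main results and reduces them to the existence of one test function. That function is constructed in Section 3, using the decomposition theorem of Section 4. Section 5 gives an example. Symbols of rank two or more are not treated.

## 1. Symbols, d.c. functions and asymptotic gradients

Throughout, $N$ bounds the degree or complexity of the data. A quantity is called *bounded* if it has a bound depending only on $d$ and $N$. The letters $C,c$ denote positive constants depending only on $d$ and $N$. We write $B(r)$ for the open ball of radius $r$ about $0$ in $\mathbb R^d$.

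For $Y\subset\mathbb C^d$ put $\delta(Y)=\inf_{s\in Y}|\operatorname{Im}s|$. For a polynomial $p$ put $\delta(p)=\delta(\{p=0\})$.

**(1.1) Remark.** If $p$ has no zero in a complex ball, then $|p|$ varies by a bounded factor on the concentric ball of half the radius. To see this, factor $p$ on complex lines through the centre. Hence $\delta(p)\ge1$ implies $|D^\alpha p|\le C|p|$ on $\mathbb R^d$. In particular $\log|p|$ is then Lipschitz. Also $\inf_{\mathbb R^d}|p|>0$, because some $D^\alpha p$ is a nonzero constant.

Conversely, suppose $0<|p(\lambda')|\le C|p(\lambda)|$ for all real $\lambda,\lambda'$ with $|\lambda-\lambda'|\le\frac12$. Then equivalence of norms on polynomials and Taylor's formula give $\delta(p)\ge c$.

**(1.2) Definition.** A real function on a subset of $\mathbb R^d$ is *d.c. with constant $M$* if it is the restriction of $f-g$, where $f$ and $g$ are convex and $M$-Lipschitz on $\mathbb R^d$.

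Parts (ii) and (iii) below are quantitative forms of results of Hartman [14] and of Veselý and Zajíček [22].

**(1.3) Proposition.**

(i) *A finite pointwise limit of d.c. functions with constant $M$ is d.c. with constant $M$.*

(ii) *If $F_1,\dots,F_l$ are d.c. with constant $M$ and $\Phi$ is d.c. with constant $M_0$, then $\Phi(F_1,\dots,F_l)$ is d.c. with constant $C_lM_0M$.*

(iii) *Let $F$ be $M$-Lipschitz on an open ball, and let $F_1,\dots,F_l$ be d.c. with constant $M$ on $\mathbb R^d$. If $F(\lambda)\in\{F_1(\lambda),\dots,F_l(\lambda)\}$ on a dense subset of the ball, then $F$ is d.c. with constant $C_lM$.*

*Proof.* (i) follows from the Arzelà–Ascoli theorem.

For (ii) we may take $\Phi$ convex. Write $F_i=f_i-g_i$. Since $\Phi$ is a supremum of affine functions of slope at most $M_0$, the function $\Phi(F_1,\dots,F_l)+M_0\sum(f_i+g_i)$ is a supremum of convex functions.

In (iii) the inclusion holds on the whole ball by continuity. By (ii) there is a convex $C_lM$-Lipschitz function $h$ such that all the functions $h+\min(F_i,F_j)$ are convex. Restrict to a line and fix a point $t$ on it. There are indices $i,j$ and a sequence $\varepsilon\downarrow0$ along which
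$$F(t+\varepsilon)=F_i(t+\varepsilon),\qquad F(t-\varepsilon)=F_j(t-\varepsilon).$$
Then $F(t)=F_i(t)=F_j(t)$. Along this sequence, the symmetric second difference of $F+h$ at $t$ is at least that of $\min(F_i,F_j)+h$, and so is nonnegative. A continuous function whose upper symmetric second derivative is everywhere nonnegative is convex. Hence $F+h$ is convex. ∎

A semialgebraic set has *complexity at most $N$* if it is a Boolean combination of at most $N$ polynomial sign conditions of degree at most $N$. There is no restriction on the coefficients. The complexity of a function is that of its graph.

Bounded complexity is preserved by first-order definitions, by taking connected components, and by partitioning a set so that given semialgebraic functions become continuous [4].

Call a set *regular* if it is semialgebraic of bounded complexity and any two of its points $x,x'$ are joined within it by a path of length at most $C|x-x'|$. The quasi-convex decomposition theorem with parameters of Kurdyka and Parusiński [18] gives:

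**(1.4)** *A semialgebraic set of bounded complexity is a union of a bounded number of regular sets.*

Finally we recall the asymptotic gradient of [11], for a Lipschitz function $g:\mathbb R\to\mathbb R$. Put
$$g^+(v)=\limsup_{\tau\downarrow0}\frac{g(x+\tau v)-g(x)}\tau,\qquad i_+^\infty g(x)(v)=\sup_{v'}\,[g^+(v+v')-g^+(v')].$$
The function $i_+^\infty g(x)$ is sublinear and majorizes $g^+$. The asymptotic gradient is
$$\partial_ag(x)=\{\xi:\ \xi v\le i_+^\infty g(x)(v)\text{ for all }v\}.$$

## 2. The partial differential inclusion problem

Write $L_i$ for the rows of $L$, and $L^*=P(-D)^{\mathsf T}$.

**(2.1) Theorem.** *Let $P$ be a real polynomial $m\times n$ matrix of rank one and degree at most $N$, and define $\delta$ by (0.2). The following are equivalent.*

(a) *$\delta>0$, and $P(0)v>0$ for some $v\in\mathbb R^n$.*

(b) *There is $w\in C_c^\infty(\mathbb R^d;\mathbb R^n)$ with $L_iw\ge0$ and $L_iw\not\equiv0$ for every $i$.*

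(c) *Hypothesis* (H) *holds.*

(d) *For some $R$, every $m$-tuple $q$ of nonnegative Radon measures with $L^*q=0$ in $B(R)$ vanishes near $0$.*

*In that case the infimum $R_*$ of the radii of balls supporting a function as in* (b) *satisfies*
$$\frac{\pi}{2\delta}\le R_*\le\frac{Cm}{\delta}.$$

*Proof.* **Step 1: the elementary implications.** If (b) holds, a positive combination of finitely many translates of $w$ solves $Lw\ge e$. This gives (c).

If (c) holds, choose $e\ge0$ with $e(0)>0$, a corresponding $w$, and $R$ with $\operatorname{supp}w\subset B(R)$. Then $0=\langle q,Lw\rangle\ge\langle q,e\rangle$, which gives (d).

Suppose row $i$ vanishes at $s$ and $R|\operatorname{Im}s|<\pi/2$. Put $q_i=\operatorname{Re}e^{-\langle s,t\rangle}$ and let the other components of $q$ be zero. Then $L^*q=0$, and $q_i>0$ on the closure of $B(R)$. Pairing $q$ with $Lw$ proves the lower bound for $R_*$. The same $q$ shows that (d) implies $\delta>0$.

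If $P(0)v>0$ has no solution, Gordan's theorem gives a nonzero constant $q\ge0$ with $L^*q=0$. Thus (d) implies (a).

It remains to prove (b), with the upper bound, from (a). By dilation it suffices to find $w$ supported in $B(Cm)$ when $\delta\ge1$.

**Step 2: from a variety to a hypersurface.** Let $a_1,\dots,a_n$ be real polynomials of degree at most $N$ whose common zero set $V$ has $\delta(V)\ge1$. We claim that their ideal contains a real polynomial $p_0$ of bounded degree, positive on $\mathbb R^d$, with $\delta(p_0)\ge c$. We use Chow forms, as Brownawell [7] did for Łojasiewicz inequalities.

By Bézout's theorem, the number and degrees of the irreducible components of $V$ are bounded. Let $Y$ be one of them, of dimension $k$. Let $\mathrm{Ch}$ be the Chow form of its projective closure [12, Chs. 3–4]. It is a polynomial in $k+1$ hyperplanes, and it vanishes exactly when they have a common point on $\overline Y$. For $\pi_0,\dots,\pi_k\in\mathbb C^d$ write
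$$\mathrm{Ch}\big(\langle\pi_0,\cdot-s\rangle,\dots,\langle\pi_k,\cdot-s\rangle\big)=\sum_\alpha R_\alpha(s)\pi^\alpha .$$
All the $R_\alpha(s)$ vanish if and only if $s\in Y$. The same holds for an effective cycle, with $Y$ replaced by its support. Put
$$p_Y(s)=\sum_\alpha R_\alpha(s)\overline{R_\alpha(\bar s)}.$$
This real polynomial vanishes on $Y$ and is positive on $\mathbb R^d$.

The effective $k$-cycles of a given degree in $\mathbb P^d$ form a compact space, on which supports vary continuously. Hence the Chow forms of norm one whose cycles miss the open unit ball of $\mathbb C^d$ form a compact set. For these forms, $\sum|R_\alpha(s)|^2$ lies between $c$ and $C$ when $|s|\le\frac12$.

Apply this to $Y-\lambda$ with $\lambda$ real. It gives $p_Y(\lambda')\le Cp_Y(\lambda)$ for real $\lambda'$ with $|\lambda'-\lambda|\le\frac12$. By Remark 1.1, $\delta(p_Y)\ge c$. By the effective Nullstellensatz [16], a bounded power $p_0$ of $\prod_Yp_Y$ belongs to the ideal. (If $V$ is empty, $p_0=1$.) Taking real parts, $p_0=\sum a_jr_j$ with real polynomials $r_j$.

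**Step 3: reduction to one test function.** Since $P$ has rank one, Gauss's lemma gives $P_{ij}=p_ia_j$ with real polynomials $p_i,a_j$ of degree at most $N$. By (a), the $p_i$ have no real zeros and have a common sign, which we take positive. Also $\delta(p_i)\ge1$, and Step 2 applies to the $a_j$. For $w_j=r_j(D)\psi$ we have
$$L_iw=(p_ip_0)(D)\psi .$$
Theorem 3.1 below, applied to the polynomials $p_ip_0$, supplies the required $\psi$. ∎

**(2.2) Corollary (oscillation theorem).** *Let $a_1,\dots,a_n$ be real polynomials of degree at most $N$ with common complex zero set $V$. Consider continuous real functions $u$ satisfying*
$$a_1(D)u=\dots=a_n(D)u=0$$
*in the sense of distributions.*

(i) *Every solution in an open ball of radius greater than $C/\delta(V)$ has a zero. Every ball of radius less than $\pi/(2\delta(V))$ carries a positive solution.*

(ii) *There is $C'=C'(d,N)$ with the following property. If $\Omega$ is bounded, open and convex, and some solution is positive on $C'\Omega$, then some plane wave solution $\operatorname{Re}(\gamma e^{\langle s,t\rangle})$, with $s\in V$ and $\gamma\in\mathbb C$, is positive on $\Omega$.*

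*Proof.* (i) If $\delta(V)>0$, the row $(a_j(-s))_j$ satisfies (a). Take $w$ as in (b), supported in the ball. Then $\int u\,Lw=0$, so $u$ has a zero. Plane waves give the second assertion.

(ii) By John's theorem we may assume, after an affine change of variables, that $B(1)\subset\Omega\subset B(d)$. This change does not affect the degrees. By (i), $\delta(V)\le C/C'$, which is less than $\pi/(2d)$ for large $C'$. ∎

We now return to (0.1) with one unknown. Let $\Omega$ be open, let $L_i=p_i(D)$ have order at most $N$, and let
$$F(t,x)=\{u\in\mathbb R^m:\ u_i\ge h_i(t,x)\text{ for all }i\},$$
where $h_i$ and $\partial_xh_i$ are continuous. A *solution* is a continuous function $z$ with $Lz\in L^1_{\rm loc}$ that satisfies (0.1) almost everywhere. Its *slacks* are $\sigma_i=L_iz-h_i(\cdot,z)$. The *contact set* $Z_i$ consists of the points having no neighbourhood on which $\operatorname{ess\,inf}\sigma_i>0$. It is closed in $\Omega$.

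Let $\varphi(t,x)$ be measurable in $t$ and Lipschitz in $x$, with a locally integrable Lipschitz constant. A solution $z$ is *optimal* if
$$\int_\Omega[\varphi(t,z+w)-\varphi(t,z)]\,dt\ge0$$
whenever $w\in C_c^\infty(\Omega)$ and $z+w$ is a solution.

**(2.3) Theorem (maximum principle).** *Assume that the $p_i$ are positive on $\mathbb R^d$ and that $\delta>0$. Let $z$ be optimal, and assume $b_i(t):=\partial_xh_i(t,z(t))\le0$. Fix $R>Cm/\delta$ and put*
$$\Omega'=\{t:\ \operatorname{dist}(t,\mathbb R^d\setminus\Omega)>R\}.$$
*Then there are nonnegative Radon measures $q_i$ on $\Omega'$, carried by $Z_i$, and a function $\xi\in L^1_{\rm loc}(\Omega')$ such that*
$$\sum_i(L_i^*q_i-b_iq_i)=\xi\quad\text{in }\Omega',\qquad \xi(t)\in\partial_a\varphi(t,\cdot)(z(t))\quad\text{a.e.}$$

*Proof.* Put $A_i=L_i-b_i$ and
$$J(w)=\int i_+^\infty\varphi(t,\cdot)(z(t))(w(t))\,dt.$$
Translate the function $\psi$ of Theorem 3.1 so that $\psi(0)>0$ and $\operatorname{supp}\psi\subset B(R)$. Let $\mathcal K$ be the convex cone generated by the translates $\psi(\cdot-t)$ with $t\in\Omega'$. Its elements satisfy $A_iv\ge\kappa v\ge0$. On any compact subset of $\Omega'$, some element of $\mathcal K$ is positive. Put $\mathcal W=C_c^\infty(\Omega')+\mathcal K$.

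**Step 1.** We claim that $J(w)\ge0$ if $w\in\mathcal W$ and $A_iw\ge0$ on $Z_i$ for all $i$.

Outside some compact set $S\subset\Omega'$, the function $w$ agrees with an element of $\mathcal K$. Choose $\psi_1\in\mathcal K$ positive on $S$, and put $v=w+\varepsilon\psi_1$. As $\tau\downarrow0$, the slack of $z+\tau v$ is at least
$$\sigma_i+\tau\big(A_iv-o(1)|v|\big),$$
uniformly in $t$.

Outside $S$ the bracket is nonnegative for small $\tau$. On a neighbourhood of $Z_i\cap S$, the function $A_iv$ has a positive lower bound. On the rest of $S$, so does $\sigma_i$. Thus $z+\tau v$ is a solution for small $\tau$. Fatou's lemma gives $J(v)\ge0$, and we let $\varepsilon\downarrow0$.

**Step 2.** For $(y,e)\in C_c(\Omega')^{1+m}$ define
$$\Gamma(y,e)=\inf\{J(w+y):\ w\in\mathcal W,\ A_iw\ge e_i\text{ on }Z_i\text{ for all }i\}.$$
The constraints can be met within $\mathcal K$, so $\Gamma<+\infty$. If $w$ is feasible for $e$ and $w'$ for $-e$, Step 1 gives
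$$0\le J(w+w')\le J(w+y)+J(w'-y).$$
Hence $\Gamma$ is finite. It is sublinear, so by the Hahn–Banach theorem it has a linear minorant $\langle\xi,y\rangle+\sum\langle q_i,e_i\rangle$.

If $e_i\le0$ on $Z_i$ for all $i$, then $\Gamma(0,e)\le0$. Therefore each $q_i$ is a nonnegative Radon measure carried by $Z_i$. The inequality $\langle\xi,y\rangle\le J(y)$ shows that $\xi$ is a locally integrable selection of the asymptotic gradient. Finally, $\Gamma(-w,Aw)\le0$ for every $w\in C_c^\infty(\Omega')$. Using both $w$ and $-w$ gives the adjoint equation. ∎

## 3. The test function problem

**(3.1) Theorem.** *Let $p_1,\dots,p_m$ be real polynomials of degree at most $N$, positive on $\mathbb R^d$, with $\delta(p_i)\ge\delta_0$ for some $\delta_0\in(0,\infty)$. Then there are $\kappa>0$ and a nonzero $\psi\in C_c^\infty(B(Cm/\delta_0))$ such that*
$$p_i(D)\psi\ge\kappa\psi\ge0\qquad(i=1,\dots,m).$$

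We use two lemmas. The second is proved in Section 4.

**(3.2) Lemma.** *Let $\mathcal P$ be any family of polynomials of degree at most $N$ that are positive on $\mathbb R^d$. Let $f$ be convex and $M$-Lipschitz, and suppose $f+\log p$ is convex for every $p\in\mathcal P$. Then there is a nonzero $\psi\ge0$ in $C_c^\infty(B(C(M+1)))$ with*
$$p(D)\psi\ge\tfrac12\Big(\inf_{\mathbb R^d}p\Big)\psi\qquad\text{for all }p\in\mathcal P.$$

**(3.3) Lemma.** *If $p$ has degree at most $N$ and $\delta(p)\ge1$, then $\log|p|$ is d.c. on $\mathbb R^d$ with bounded constant.*

*Proof of Theorem 3.1.* By dilation assume $\delta_0=1$. Write $\log p_i=f_i-g_i$ as in Lemma 3.3, and apply Lemma 3.2 with $f=\sum g_i$. By Remark 1.1, $\inf p_i>0$. ∎

**Remark.** The hypothesis of Lemma 3.2 is also necessary. If $\psi\ge0$ is nonzero with compact support and $p(D)\psi\ge0$, take $f(\lambda)=\log\int\psi(t)e^{-\langle\lambda,t\rangle}dt$. Then $f$ is Lipschitz, and both $f$ and $f+\log p$ are convex by Hölder's inequality.

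*Proof of Lemma 3.2.* We use a logarithmic Laplace transform as a barrier, in the spirit of [8]. Two standard facts are needed [19, §5]. If a random vector in $\mathbb R^d$ has a log-concave density, mean zero and identity covariance, then:

- its moments of order at most $N$ are bounded;
- the logarithm of its density has bounded oscillation on $B(1/9)$.

Assume $f(0)=0$ and put
$$\Psi_t(\lambda)=f(\lambda)+|\lambda|+\langle t,\lambda\rangle,\qquad Z(t)=\int e^{-\Psi_t(\lambda)}d\lambda,\qquad O=\{t:Z(t)<\infty\}.$$
The set $O$ contains $-\partial f(0)$ and lies in $B(M+1)$. It is open, because an integrable log-concave function decays exponentially. The function $Z$ is smooth on $O$, and by Fatou's lemma it tends to $\infty$ at $\partial O$. For a large integer $k$, define
$$\psi(t)=Z(t/k)^{-k}\ \text{ on }kO,\qquad \psi=0\ \text{ elsewhere}.$$

**Step 1: $\psi\in C^N$ if $k>dN$.** In this step the constants $A$ may depend on $M$ and $k$.

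For $t\in O$, the convex set $\{\Psi_t\le1\}$ contains $B(1/(2M+2))$ and has volume at most $3Z(t)$. Hence $Z$ is bounded below by a positive constant, and this set lies in $B(AZ)$. By convexity, $\Psi_t(\lambda)\ge|\lambda|/(AZ)$ outside that ball. Therefore $|D^\alpha Z|\le AZ^{|\alpha|+d}$, and so
$$|D^\alpha(Z^{-k})|\le AZ^{d|\alpha|-k}\qquad(|\alpha|\le N).$$
All these derivatives tend to zero at $\partial O$.

**Step 2: the differential inequality.** Fix $t\in O$. Write a random vector with density $e^{-\Psi_t}/Z(t)$ as $\bar\lambda+SY$, where $S$ is an invertible matrix and $Y$ has mean zero and identity covariance. For $p\in\mathcal P$ put
$$\tilde p(y)=p(\bar\lambda+Sy)/p(\bar\lambda).$$

Let $|y|<1/9$. The second difference of $f$ at the three points $\bar\lambda$, $\bar\lambda+Sy/2$, $\bar\lambda+Sy$ is at most that of $\Psi_t$, and so is bounded. Convexity of $f+\log p$ then gives
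$$\tilde p(y/2)^2\le C\,\tilde p(y).$$
The supremum norms over $B(1/18)$ and $B(1/9)$ are equivalent on polynomials of degree at most $N$. Hence the coefficients of $\tilde p$ are bounded.

By the definition of $Z$, for small $h$,
$$\psi(kt+h)=\psi(kt)\,e^{\langle h,\bar\lambda\rangle}\chi(S^{\mathsf T}h),\qquad \chi(\eta)=\big(\mathbb E\,e^{-\langle\eta,Y\rangle/k}\big)^{-k}.$$
Differentiating at $h=0$ gives
$$(p(D)\psi)(kt)=\psi(kt)\,p(\bar\lambda)\,(\tilde p(D)\chi)(0).$$

The function $\log\chi$ and its gradient vanish at $0$. Its derivatives of order $j$ at $0$, for $2\le j\le N$, are $\pm k^{1-j}$ times cumulants of $Y$, and these cumulants are bounded. Since $\tilde p(0)=1$,
$$|(\tilde p(D)\chi)(0)-1|\le C/k.$$
Choose a bounded $k>dN$ for which this is at most $\frac12$. The required inequality then holds on $kO$, and by Step 1 it holds everywhere. Convolution with a nonnegative mollifier preserves it and makes $\psi$ smooth. ∎

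## 4. Lipschitz semialgebraic functions

**(4.1) Theorem.** *Every $1$-Lipschitz semialgebraic function of complexity at most $N$ on a subset of $\mathbb R^d$ is d.c., with a constant depending only on $d$ and $N$.*

The two convex functions are not claimed to be semialgebraic. We need two lemmas on algebraic functions.

**(4.2) Lemma.** *Let $g$ be a continuous complex function on a connected space, satisfying an equation $\sum_jc_jg^j=0$ of bounded degree. Suppose that not all the coefficients vanish identically, and that each of those that do not satisfies $0<\sup|c_j|\le C\inf|c_j|$. Then $\sup|g|\le C'\inf|g|$ with $C'$ bounded.*

*Proof.* At a point where $g\ne0$, the two largest terms of the equation have moduli within a bounded factor of each other. So $\log|g|$ is within a bounded distance of one of the numbers
$$\frac{\log\sup|c_i|-\log\sup|c_j|}{j-i}.$$
Thus $|g|$ takes values in the union of $\{0\}$ and a bounded number of intervals $[r,Cr]$ with $r>0$. Connectedness gives the conclusion. ∎

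The next lemma is a form of the regular projection theorem of Mostowski [20] and Parusiński [21]. We prove the uniform version that we need.

**(4.3) Lemma.** *Let $Q$ be a squarefree polynomial of bounded degree $\nu\ge1$. There is a bounded integer $K$ with the following property. For each $\lambda\in\mathbb R^d$ with $Q(\lambda)\ne0$, there is $\omega\in\mathcal E:=\{1,\dots,K\}^d$ such that $Q$ has exactly $\nu$ distinct zeros on $\lambda+\mathbb C\omega$, and $|\nabla Q|\le C|\partial_\omega Q|$ at each of them.*

*Proof.* Write $Q(\lambda+\tau\omega)=\sum_jc_j(\omega)\tau^j$. This polynomial in $(\tau,\omega)$ is squarefree, because it is not divisible by $\tau$ and the map $(\tau,\omega)\mapsto\lambda+\tau\omega$ is a submersion for $\tau\neq0$. Hence its discriminant in $\tau$ is a nonzero polynomial in $\omega$.

Let $\Pi(\omega)$ be the product of this discriminant and of the nonzero $c_j$. Choose $K$ larger than the bound on $\deg\Pi$. Then the maximum modulus over $\mathcal E$ is a norm on polynomials of that degree. Choose $\omega\in\mathcal E$ at which $|\Pi|$ is largest. By equivalence of norms, $\Pi$ has no zero in a complex ball of radius $2c$ about $\omega$.

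On this ball the $\nu$ roots $\tau_j$ are distinct, nonzero and holomorphic. By Remark 1.1 and Lemma 4.2, $|\tau_j|\le C|\tau_j(\omega)|$ on the ball of radius $c$. Cauchy's estimate gives $|\nabla\tau_j(\omega)|\le C|\tau_j(\omega)|$. Differentiating $Q(\lambda+\tau_j(\omega)\omega)=0$ gives
$$\tau_j\nabla Q+(\partial_\omega Q)\nabla\tau_j=0,$$
and the lemma follows. ∎

For $\omega\in\mathcal E$ use the coordinates $(x,\tau)$ defined by $\lambda=(x,0)+\tau\omega$, with $x\in\mathbb R^{d-1}$. Let $X_\omega$ be the set of $x$ for which the line over $x$ has the property in Lemma 4.3. It is semialgebraic of bounded complexity.

Split $X_\omega$ into a bounded number of regular sets on which the roots $\zeta_1(x),\dots,\zeta_\nu(x)$ of $Q(x,\cdot)$, ordered lexicographically, are continuous. We call these sets *bases*. By the implicit function theorem the roots are locally $C$-Lipschitz on a base, and regularity makes them $C$-Lipschitz. As $\omega$ ranges over $\mathcal E$, the cylinders over the bases cover $\mathbb R^d\setminus\{Q=0\}$.

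*Proof of Theorem 4.1.* We use induction on $d$; the case $d=0$ is trivial. Let $F$ be the given function. Its extension $\inf_{\lambda'}(F(\lambda')+|\lambda-\lambda'|)$ has bounded complexity, so we may assume $F$ is defined on $\mathbb R^d$.

By Proposition 1.3(i) and (iii), it suffices to prove the following. For each $T$, a dense subset of $B(T)$ is covered by a bounded number of sets, on each of which $F$ is d.c. with bounded constant. The bounds must not depend on $T$.

**Step 1: the singular set.** There are nonzero real polynomials $G_0,\dots,G_d$ in $(\lambda,y)$, of bounded degree and with $G_0$ squarefree, such that
$$G_0(\lambda,F(\lambda))=0,\qquad G_i(\lambda,\partial_iF(\lambda))=0\quad(1\le i\le d),$$
the latter wherever the derivative exists. Regard them as polynomials in $y$. Let $Q$ be a nonconstant squarefree polynomial of bounded degree whose complex zero set contains the zeros of every nonzero coefficient of every $G_i$, and the zeros of the discriminant of $G_0$.

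Near a real point with $Q\ne0$, the continuous function $F$ is the restriction of a holomorphic root of $G_0$. This germ continues along every path in $\mathbb C^d\setminus\{Q=0\}$, and its continuations satisfy all the displayed equations. Form the bases associated with $Q$.

**Step 2: charts.** A *chart* consists of a regular subset $X$ of a base, a sign, and real $C$-Lipschitz semialgebraic functions $a,r,R$ of bounded complexity on $X$, subject to these conditions:

- $R>0$ and $0\le4r\le R$;
- $r$ is either identically zero or everywhere positive;
- for each $x$ and $j$, either $|\zeta_j-a|\le r/2$ or $|\zeta_j-a|\ge2R$.

With $u=\pm(\tau-a(x))$, the *domain* of the chart is
$$U=\{(x,\tau):\ x\in X,\ u>0,\ 2r\le u\le R/2\}.$$
We show that the domains of a bounded number of charts cover a dense subset of $B(T)$.

Let $(x,\tau)\in B(T)$ lie over a base; then $|\tau|<T$. Let $a_0$ be the point nearest to $\tau$ among the numbers $\operatorname{Re}\zeta_j(x)$ and $\pm T$. Suppose $\rho=|\tau-a_0|>0$. Let $\mathcal D$ be the set of distances from $a_0$ to the points $\zeta_j$, $\operatorname{Re}\zeta_j$ and $\pm T$. It contains $0$, and it contains a number at least $\rho$.

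If $\mathcal D$ misses $[\rho/8,8\rho]$, take
$$a=a_0,\qquad r=2\max\big(\mathcal D\cap[0,\rho/8)\big),\qquad R=\tfrac12\min\big(\mathcal D\cap(8\rho,\infty)\big).$$

Otherwise choose $\ell\in\mathcal D\cap[\rho/8,8\rho]$, and take
$$r=0,\qquad R=\ell/100,\qquad a=a_0+kR,$$
where $k$ is an integer with $|k|\le800$ and $|\tau-a|\le R/2$. Every root is at distance at least $\rho\ge\ell/8$ from $\tau$, and hence at distance at least $2R$ from $a$.

In both cases the inequalities required of a chart hold at $x$, and $2r\le|\tau-a|\le R/2$. The triple $(a,r,R)$ comes from a bounded list of Lipschitz semialgebraic expressions in the roots and $T$. For each triple in the list, take the set of $x$ at which those inequalities hold. Divide it according to whether $r=0$, and apply (1.4).

The resulting charts omit only finitely many points of $B(T)$ on each line over a base. Since $T$ enters only as a coefficient, no bound depends on it.

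**Step 3: expansion in a chart.** Fix a chart. We take the sign $+$; the other case is symmetric. For $x\in X$, the annulus $r/2<|u|<2R$ contains no zero of $Q$. So $F(x,a+u)$ continues from the positive segment around this annulus. It returns to its initial branch after $l=(\deg G_0)!$ turns. Hence
$$F(x,a(x)+u)=\sum_{\alpha\in\mathbb Z/l}c_\alpha(x)u^\alpha, \tag{4.4}$$
with real coefficients.

Consider a circle $|u|=\rho$, with $\rho>0$ and $r\le\rho\le R$. On it each $|a+u-\zeta_j|$ varies by a factor of at most $3$. On the line over $x$, each nonzero coefficient of $G_i$ is a nonzero constant times a product of powers of the $\tau-\zeta_j$. So its modulus varies by a bounded factor on the circle.

At the real starting point $u=\rho$ we have $|\nabla F|\le1$. Lemma 4.2, applied to each $\partial_iF$ along the $l$ turns, gives
$$|\nabla F|\le C\quad\text{along the }l\text{ turns of this circle}. \tag{4.5}$$
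Here $\nabla F$ is the full gradient of the continued germ in $\mathbb C^d$. Cauchy's estimate for $\partial_\tau F$, together with $|\alpha|\ge1/l$, now gives
$$|c_\alpha(x)|\rho^{\alpha-1}\le C\qquad(\alpha\ne0,\ \rho>0,\ r\le\rho\le R). \tag{4.6}$$
In particular, if $r\equiv0$ there are no negative exponents.

**Step 4: the normalized coefficients are d.c.** Let $\rho$ now denote the function $R$, or the function $r$ when it is positive. For $\theta\in[0,2\pi l]$ put
$$g_\theta(x)=F\big(x,a(x)+\rho(x)e^{i\theta}\big),$$
using the continuation along the circle.

Locally on $X$, this is a holomorphic branch composed with a $C$-Lipschitz map. By (4.5) it is locally $C$-Lipschitz. Since $X$ is regular, it is $C$-Lipschitz on $X$.

The set
$$\{(x,y)\in X\times\mathbb C:\ G_0(x,a(x)+\rho(x)e^{i\theta},y)=0\}$$
is a finite covering of the connected set $X$, and the graph of $g_\theta$ is one of its connected components. So $g_\theta$ is semialgebraic, with complexity bounded independently of $\theta$. By the induction hypothesis, its real and imaginary parts are d.c. with bounded constant.

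By (4.4),
$$c_\alpha\rho^\alpha=\frac1{2\pi l}\int_0^{2\pi l}g_\theta\,e^{-i\alpha\theta}\,d\theta .$$
Applying Proposition 1.3(i) to Riemann sums shows that $c_\alpha\rho^\alpha$ is d.c. on $X$, with a bounded constant independent of $\alpha$.

**Step 5: summing the series.** For positive $\beta\in\mathbb Z/l$ consider $\phi_\beta(\mu,v)=\mu v^\beta$ on the convex set
$$\Delta_\beta=\{(\mu,v):\ 0<v\le\tfrac12,\ \ 0\le\mu\le C\min(1,v^{1-\beta})\}.$$

If $\beta\ge1$, then $\partial_v^2\phi_\beta\ge0$ and $|\partial_\mu\partial_v\phi_\beta|\le\beta2^{1-\beta}$. Hence $\phi_\beta+\beta2^{-\beta}(\mu^2+v^2)$ is convex.

If $\beta<1$, then $A(\mu^{1+\beta/2}+v^{1+\beta/2})-\phi_\beta$ is convex for a bounded $A$. Indeed $-\partial_v^2\phi_\beta\ge0$, so the product of the diagonal entries of the Hessian is at least
$$cA^2(\mu v)^{\beta/2-1}\ \ge\ cA^2v^{-(2-\beta)^2/2}\ \ge\ cA^2v^{2\beta-2}.$$
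The square of the off-diagonal entry is $\beta^2v^{2\beta-2}$.

In both cases $\phi_\beta$ is a difference of convex functions on $\Delta_\beta$ whose values and gradients are at most $C\beta2^{-\beta}$ in modulus. The perspective of a convex function is convex. Consequently
$$\Phi_\beta(\mu,v,h)=h\,\phi_\beta(\mu/h,v/h)\qquad(h>0)$$
is d.c. with constant $C\beta2^{-\beta}$ on the cone over $\Delta_\beta$. Here we use that a Lipschitz convex function on a convex set has a convex extension to the whole space with the same Lipschitz constant. By Proposition 1.3(ii) and the identity
$$\Phi_\beta(\mu,v,h)=\Phi_\beta(\mu_+,v,h)-\Phi_\beta(\mu_-,v,h),$$
the same conclusion holds on the set where $(|\mu|/h,v/h)\in\Delta_\beta$.

On $U$, the terms of (4.4) with $\alpha\ne0$ are
$$c_\beta u^\beta=\Phi_\beta(c_\beta R^\beta,\,u,\,R),\qquad c_{-\beta}u^{-\beta}=\Phi_\beta(c_{-\beta}r^{-\beta},\,r,\,u).$$
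The arguments lie in the required set. For the first term, use (4.6) at $\rho=R$ and at $\rho=u$. For the second, (4.6) at $\rho=r$ gives $|c_{-\beta}r^{-\beta}|\le Cr$.

The functions $a,r,R$ are d.c. with bounded constant by induction, and hence so is $u$. By Step 4 and Proposition 1.3(ii), each of these terms is d.c. on $U$ with constant $C\beta2^{-\beta}$. These constants have bounded sum, and Step 4 also covers $c_0$. Thus $F$ is d.c. on $U$ with bounded constant, which completes the induction. ∎

*Proof of Lemma 3.3.* We may assume $p$ is not constant. Form the bases associated with its squarefree part $Q$. Their cylinders cover $\mathbb R^d$. Over a base,
$$\log|p(x,\tau)|=\text{const}+\sum_jn_j\log|\tau-\zeta_j(x)|,\qquad |\operatorname{Im}\zeta_j|\ge1/|\omega|\ge c.$$
The leading coefficient is independent of $x$ because $p$ has full degree on these lines. The multiplicities $n_j$ are constant because the base is connected and each $\zeta_j$ is a root of exactly one irreducible factor of $p$.

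By Theorem 4.1, the real and imaginary parts of $\zeta_j$ are d.c. with bounded constant.

On $\{\eta\in\mathbb C:|\eta|\ge c\}$, the function $\log|\eta|$ agrees with a smooth Lipschitz function on $\mathbb C$ whose Hessian has norm at most $C/(1+|\eta|^2)$. Let $k'=\arctan$. Adding a bounded multiple of the Lipschitz convex function $k(\operatorname{Re}\eta)+k(\operatorname{Im}\eta)$ makes it convex. So $\log|\eta|$ is d.c. on that set with bounded constant.

By Proposition 1.3(ii), $\log|p|$ is d.c. with bounded constant on each cylinder. It is $C$-Lipschitz on $\mathbb R^d$ by Remark 1.1. Parts (iii) and (i) of Proposition 1.3 finish the proof. ∎

## 5. An example

For $a,b\ge0$ consider the control system on $\mathbb R^2$

$$Lx:=\partial_1^2\partial_2^2x+a\,\partial_1^2x+b\,\partial_2^2x+x=u,\qquad u\ge0,\quad x\ge0. \tag{5.1}$$

Its symbol $p(s)=s_1^2s_2^2+as_1^2+bs_2^2+1$ is at least $1$ on $\mathbb R^2$. The principal part is not elliptic and does not depend on $a$ or $b$. The lower order terms decide the outcome.

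**(5.2) Theorem.** *System (5.1) has a nonzero solution in $C_c^\infty(\mathbb R^2)$ if and only if $a>0$ and $b>0$. In that case, let $z$ be optimal on $\mathbb R^2$ for a cost $\varphi$ as in Section 2. Then there are nonnegative Radon measures $q$ and $\mu$, carried by the contact sets of $u\ge0$ and $x\ge0$ respectively, such that $Lq+\mu$ is a locally integrable function and*
$$(Lq+\mu)(t)\in\partial_a\varphi(t,\cdot)(z(t))\quad\text{a.e.}$$

*Proof.* Suppose $a,b>0$. From $2|s_1|s_2^2\le s_1^2s_2^2+s_2^2$ and the symmetric inequality, $|\nabla p|/p$ has a finite upper bound on $\mathbb R^2$. After a dilation, Remark 1.1 gives $\delta(p)>0$. Apply Theorems 2.1 and 2.3 to the pair $(p,1)$, noting that $L^*=L$.

Suppose $a=0$. Then $p$ vanishes at $(\tau,\,i(\tau^2+b)^{-1/2})$ for every $\tau>0$, so $\delta(p)=0$. A nonzero compactly supported $x$ has $Lx\not\equiv0$, by the Fourier transform. Theorem 2.1 therefore excludes a nonzero solution in $C_c^\infty$. The case $b=0$ is symmetric. ∎
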